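\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PE}{\bar{P}_E}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Price of Determinism in Robust Hypothesis Testing with $\alpha$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax test between two $\alpha$-divergence neighborhoods is in general randomized on a whole interval of nominal likelihood ratios. This paper determines how much can be lost by forbidding the randomization. For the Bayes error probability and a single, possibly vector valued, observation, let $C(\alpha)$ be the supremum of the ratio of the deterministic to the randomized minimax error over all nominal distributions, priors and radii. This constant is found for every real $\alpha$. It equals $\frac12\binom{2p}{p}^{1/p}$, with $p=\alpha/(\alpha-1)$, for $\alpha>1$, and it is given by a one-dimensional maximization for $\alpha<1$. The relative entropy, with $C(1)=2$, is the unique worst member of the family, and $C(\alpha)\to1$ as $|\alpha|\to\infty$. For the relative entropy it is also shown that a fair $k$-sided die lowers the constant to exactly $1+1/k$, and that mean shifted Gaussian distributions approach the factor $2$ at high signal to noise ratio.
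\end{abstract}

\section{Introduction}
A detector that minimizes the error probability between two known distributions never has to toss a coin. The same holds for the contamination and total variation models of Huber \cite{huber}, where a deterministic threshold test on a clipped likelihood ratio is minimax. Divergence neighborhoods behave differently. Levy \cite{levy} found that the minimax rule for relative entropy (KL-divergence) balls is randomized on a set of positive probability. G\"ul and Zoubir \cite{gz} solved the problem for the $\alpha$-divergence, without symmetry assumptions and for arbitrary priors. Their rule decides for $\mathcal H_0$ if the nominal likelihood ratio is below a lower threshold, decides for $\mathcal H_1$ if it is above an upper threshold, and randomizes in between. They observed that the robust likelihood ratio has the same form for every $\alpha$, whereas the randomization function changes with $\alpha$.

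This raises the question of what the randomization is worth, and how its worth depends on $\alpha$. The question matters wherever the same data must always lead to the same decision. It also has a second meaning. A deterministic rule cannot do better on these neighborhoods than the nominal likelihood ratio test with a retuned threshold (Lemma~\ref{lem:det}). The gain from randomization is therefore the entire gain of the robust design over the classical one.

Earlier work shows that randomization can help. Fau{\ss}, Zoubir and Poor related $f$-divergence balls to density bands \cite{fzp18} and stressed the role of randomized rules at small sample sizes \cite{fzp21}. In classification, Hu et al.\ \cite{hu} proved that the worst case error of a deterministic classifier over an $f$-divergence ball is a monotone function of its nominal error, and Zhai et al.\ \cite{zhai} used randomized classifiers to escape this relation. Delage, Kuhn and Wiesemann \cite{dkw} studied when random decisions reduce risk under ambiguity. Bounds on the gain are known for mixed-integer programs \cite{ds} and for minimax regret problems \cite{mjc}. Recent work on robust likelihood ratio tests, such as \cite{gul26a,gul26b}, concerns many observations. To our knowledge, the size of the gain has not been determined for any member of the $\alpha$-divergence family. Rounding a rule at $1/2$ shows that it is at most a factor of $2$, but this argument does not use the divergence at all.

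In this paper the best possible factor $C(\alpha)$ is found for all real $\alpha$, in the setting of \cite{gz}: two hypotheses, one observation, and the Bayes error probability. The factor $2$ turns out to be correct for the KL-divergence and for no other $\alpha$. For the $\chi^2$ distance the factor is $\sqrt{3/2}$. For $\alpha=4$, the value used in most simulations of \cite{gz}, it is about $1.091$, whatever the nominal distributions are. The upper bounds are obtained by cutting a randomized rule at a random threshold, a standard device in combinatorial optimization \cite{btv}. The new ingredient is a random weight, coupled to the threshold, that makes this rounding exactly tight.

The paper is organized as follows. Section~\ref{sec:form} describes the worst case error probabilities and defines the problem. Section~\ref{sec:main} determines $C(\alpha)$, studies its dependence on $\alpha$, and treats rules with a limited amount of randomness. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes the paper.

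\section{Problem Formulation}\label{sec:form}
\subsection{Background}
Let $(\Omega,\mathscr A,\mu)$ be a $\sigma$-finite measure space. The nominal distributions $F_0,F_1$ have densities $f_0,f_1$ and likelihood ratio $l=f_1/f_0$, with $l=\infty$ where $f_0=0$. Hypothesis $\mathcal H_i$ has prior probability $\pi_i>0$, and under it the density of the observation belongs to
\begin{equation}
\mathcal G_i=\{g: D_\alpha(g,f_i)\le\epsilon_i\},\qquad
D_\alpha(g,f)=\frac{1}{\alpha(1-\alpha)}\Big(1-\int g^\alpha f^{1-\alpha}\dd\mu\Big),
\end{equation}
where $\epsilon_i>0$. As usual, $D_1(g,f)=D_0(f,g)=\int g\log(g/f)\dd\mu$. For $\alpha\ge1$ a finite divergence forces $G\ll F$, while for $\alpha<1$ the density $g$ may put mass where $f$ vanishes. We assume $\alpha(1-\alpha)\epsilon_i<1$, since otherwise $\mathcal G_i$ contains every density and a constant rule is minimax.

Let $\Delta$ be the set of measurable decision rules $\delta:\Omega\to[0,1]$, where $\delta(y)$ is the probability of deciding for $\mathcal H_1$. The worst case error probability of $\delta$ is
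\begin{equation}
\PE(\delta)=\pi_0W_0(\delta)+\pi_1W_1(1-\delta),\qquad W_i(\xi)=\sup_{g\in\mathcal G_i}\int\xi g\dd\mu .
\end{equation}
The index $i$ is dropped in statements about a single ball. We write $z_+=\max(z,0)$ and $\clip(z)=\min(z_+,1)$.

For $\xi\ge0$, let $M_r(\xi;F)=(\int\xi^r\dd F)^{1/r}$ be the power mean, with $M_0$ the geometric mean. It is nondecreasing in $r$ and in $\xi$. By Minkowski's inequality it is subadditive in $\xi$ for $r\ge1$ and superadditive for $r\le1$ \cite{hlp}. For $\alpha\ne1$ put
\begin{equation}
p=\frac{\alpha}{\alpha-1},\qquad c=\big(1-\alpha(1-\alpha)\epsilon\big)^{1/\alpha},
\end{equation}
with $c=e^{-\epsilon}$ for $\alpha=0$. If $\alpha>1$, then $p>1$, $c>1$, and $g\in\mathcal G$ means that $G\ll F$ and $M_\alpha(g/f;F)\le c$. If $\alpha<1$, then $p<1$, $0<c<1$, and $g\in\mathcal G$ means that $M_\alpha(g/f;F)\ge c$.

\subsection{Worst case error probabilities}
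The first lemma is the known duality for divergence balls; see \cite{bental} and, for $\alpha>1$, \cite{dn}. Appendix~\ref{app:dual} gives a proof that accounts for mass outside the support of $F$.

\begin{lem}\label{lem:dual}
Let $\xi$ be bounded and measurable, with $\mu$-essential supremum $\bar\xi$. Then
\begin{align}
W(\xi)&=\min_{\eta\in\mathbb R}\big\{\eta+cM_p((\xi-\eta)_+;F)\big\},&&\alpha>1,\label{dual1}\\
W(\xi)&=\inf_{\eta>\bar\xi}\big\{\eta-cM_p(\eta-\xi;F)\big\},&&\alpha<1.\label{dual2}
\end{align}
\end{lem}

The second lemma combines the observation of \cite{hu} with the Neyman--Pearson lemma. Let $D_\alpha(x\|q)$ be the divergence between Bernoulli distributions with parameters $x$ and $q$, and let
\[
\varphi(q)=\max\{x\in[0,1]:D_\alpha(x\|q)\le\epsilon\}.
\]

\begin{lem}\label{lem:det}
For every $\alpha$ and every $A\in\mathscr A$, $W(\ind_A)\le\varphi(F(A))$, with equality if $\mu(A)>0$. Moreover, $\PE(\ind_A)$ is at least the worst case error of a constant decision or of one of the tests $\ind\{l>\tau\}$, $\ind\{l\ge\tau\}$, $\tau\in[0,\infty]$.
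\end{lem}
\begin{proof}
The inequality is the data processing inequality. If $0<F(A)<1$, equality is reached by rescaling $f$ on $A$ and on $A^c$. If $F(A)=0<\mu(A)$, place the mass $\varphi(0)$ anywhere on $A$ and rescale $f$. The case $F(A)=1$ is trivial.

If $A$ or $A^c$ is $\mu$-null, then $\ind_A$ is equivalent to a constant decision. Otherwise
\[
\PE(\ind_A)=\pi_0\varphi_0(F_0(A))+\pi_1\varphi_1(F_1(A^c)).
\]
Each $\varphi_i$ is concave because $D_\alpha$ is jointly convex, and it is then nondecreasing because $\varphi_i(1)=1$. By the Neyman--Pearson lemma, some mixture of $\ind\{l>\tau\}$ and $\ind\{l\ge\tau\}$ has nominal error probabilities at most $F_0(A)$ and $F_1(A^c)$. By monotonicity and concavity, one of these two tests is at least as good as $\ind_A$.
\end{proof}

\subsection{Problem definition}
Let $\Delta_k\subset\Delta$ consist of the rules with values in $\{0,1/k,\dots,1\}$. These can be carried out with one throw of a fair $k$-sided die, and $\Delta_1$ is the set of deterministic rules. Put
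\begin{equation}
R=\inf_{\delta\in\Delta}\PE(\delta),\qquad R_k=\inf_{\delta\in\Delta_k}\PE(\delta).
\end{equation}
Thus $R$ is the minimax error studied in \cite{gz}. By Lemma~\ref{lem:det}, $R_1$ is the best worst case error of a nominal likelihood ratio test, constant decisions included. In particular $R_1\le\min(\pi_0,\pi_1)$.

The problem is to find the \emph{price of determinism} $C(\alpha)$, the smallest constant such that
\begin{equation}
R_1\le C(\alpha)\,R
\end{equation}
for all sample spaces, nominal distributions, priors and radii.

\section{Deterministic Detection with $\alpha$-Divergence}\label{sec:main}
Three functions are needed to state the result for $\alpha<1$, that is, for $p<1$. Let
\begin{equation}
H(u)=\int_0^u(1-t)^{p-1}\dd t=\frac{1-(1-u)^p}{p},\qquad 0\le u\le1,
\end{equation}
where $H(u)=-\log(1-u)$ if $p=0$, and $H(1)=\infty$ if $p\le0$. Let $Q(1)=0$ and
\begin{equation}\label{Qdef}
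Q(x)=\max_{0<u<1}\frac{ux-1}{H(u)},\qquad x>1.
\end{equation}
Finally, for $L\ge2$, let
\begin{equation}\label{Jdef}
J(L)=\int_1^{L-1}\min_{0\le d\le1}\big\{Q'(x)H(d)+Q'(L-x)H(1-d)\big\}\dd x .
\end{equation}
For $p>1$ we write $\binom{2p}{p}=\Gamma(2p+1)/\Gamma(p+1)^2$.

\begin{thm}\label{thm:main}
The price of determinism is
\begin{equation}\label{main}
C(\alpha)=\begin{cases}
\dfrac12\dbinom{2p}{p}^{1/p},&\alpha>1,\\[3mm]
2,&\alpha=1,\\[1mm]
\displaystyle\max_{L\ge2}\frac{L}{2+J(L)},&\alpha<1.
\end{cases}
\end{equation}
The constant remains sharp for equal priors and equal radii. For $\alpha\ge1$ it remains sharp when, in addition, the common radius is fixed at any positive value.
\end{thm}

The case $\alpha=1$ is the case $k=1$ of Theorem~\ref{thm:die} below. For $\alpha\ne1$ the proof has three stages. The rounding step bounds $C(\alpha)$ in terms of a pair of random variables. The optimization step constructs the best pair. The sharpness step gives testing problems that match the bound.

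\subsection{Derivation of the constant}
\subsubsection{Rounding step}
Let $(T,U)$ be a pair of random variables with law $\PP$, where $T\in(0,1)$ has a density and $U>0$ is integrable. For $d\in[0,1]$ put $Z_d=U\ind\{T<d\}$. The pair is called \emph{admissible} for $\alpha$ if
\begin{equation}\label{sym}
\E[Uh(T)]=\E[Uh(1-T)]\quad\text{for all bounded measurable }h,
\end{equation}
and if, for every $d\in[0,1]$,
\begin{align}
&M_p(Z_d;\PP)\le d&&\text{when }\alpha>1,\label{adm1}\\
&U\le1\ \text{ and }\ M_p(1-Z_d;\PP)\ge1-d&&\text{when }\alpha<1.\label{adm2}
\end{align}
The last inequality is equivalent to $\E H(Z_d)\le H(d)$. In both cases $\E U\le1$.

\begin{lem}\label{lem:round}
If $(T,U)$ is admissible for $\alpha\neq1$, then $C(\alpha)\le1/\E U$.
\end{lem}
\begin{proof}
Fix $\delta\in\Delta$. We will find $a,b\in[0,1]$ such that $W_0(\delta)\ge a$ and $W_1(1-\delta)\ge1-b$, and such that, if $a<b$, the rule $\delta'=\clip\big((\delta-a)/(b-a)\big)$ satisfies
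\begin{align}
W_0(\delta)&\ge a+(b-a)\,\E\big[U\,W_0(\ind\{\delta'>T\})\big],\label{r0}\\
W_1(1-\delta)&\ge1-b+(b-a)\,\E\big[U\,W_1(\ind\{1-\delta'>T\})\big].\label{r1}
\end{align}
This suffices. If $a\ge b$, then $\PE(\delta)\ge\pi_0a+\pi_1(1-b)\ge R_1$. If $a<b$, then by \eqref{sym} the set in \eqref{r1} may be replaced by $\{\delta'<T\}$. It may further be replaced by $\{\delta'\le T\}$, because $\mu(\delta'=t)>0$ for at most countably many $t$. Hence
\[
\PE(\delta)\ge a\pi_0+(1-b)\pi_1+(b-a)\,\E\big[U\,\PE(\ind\{\delta'>T\})\big]\ge\E[U]\,R_1 .
\]

Suppose first that $\alpha>1$. Let $\eta_0$ and $\eta_1$ attain the minimum in \eqref{dual1} for $W_0(\delta)$ and $W_1(1-\delta)$, and put $a=(\eta_0)_+$ and $b=1-(\eta_1)_+$. Then $W_0(\delta)\ge a$ and $W_1(1-\delta)\ge1-b$. Let $a<b$ and $s=(a-\eta_0)/(b-a)\ge0$. Since
\[
(\delta-\eta_0)_+=(\delta-a)_++a-\eta_0\ge(b-a)(\delta'+s),
\]
we have
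\begin{equation}\label{step1}
W_0(\delta)\ge a+(b-a)\big[c_0M_p(\delta'+s;F_0)-s\big].
\end{equation}
For each value of $(T,U)$, apply \eqref{dual1} with $\eta=-s$ to the function $Z_{\delta'}=U\ind\{\delta'>T\}$ on $\Omega$. Averaging and using $M_1\le M_p$ gives
\begin{align*}
\E\big[U\,W_0(\ind\{\delta'>T\})\big]&\le c_0\,\E M_p(Z_{\delta'}+s;F_0)-s\\
&\le c_0M_p(Z_{\delta'}+s;F_0\otimes\PP)-s\ \le\ c_0M_p(\delta'+s;F_0)-s.
\end{align*}
The last step integrates over $\PP$ first and uses $M_p(Z_d+s;\PP)\le d+s$, which follows from \eqref{adm1} and Minkowski's inequality. Together with \eqref{step1}, this proves \eqref{r0}. The same argument for $1-\delta$ proves \eqref{r1}.

Suppose now that $\alpha<1$. Let $a$ and $b$ be the $\mu$-essential infimum and supremum of $\delta$. Again $W_0(\delta)\ge a$ and $W_1(1-\delta)\ge1-b$. If $a<b$, then $W_0(\delta)=a+(b-a)W_0(\delta')$, and both $\delta'$ and $1-\delta'$ have essential supremum $1$. Let $\eta>1$. Since $U\le1$, \eqref{dual2} and $M_1\ge M_p$ give
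\begin{align*}
\E\big[U\,W_0(\ind\{\delta'>T\})\big]&\le\eta-c_0\,\E M_p(\eta-Z_{\delta'};F_0)\\
&\le\eta-c_0M_p(\eta-Z_{\delta'};F_0\otimes\PP)\ \le\ \eta-c_0M_p(\eta-\delta';F_0).
\end{align*}
Here the last step uses $M_p(\eta-Z_d;\PP)\ge\eta-1+M_p(1-Z_d;\PP)\ge\eta-d$. The infimum of the right side over $\eta>1$ is $W_0(\delta')$. This proves \eqref{r0}, and \eqref{r1} follows in the same way.
\end{proof}

\subsubsection{Optimization step}
For $\alpha>1$, let $\kappa=\binom{2p}{p}^{-1/p}$. In terms of the beta function, $\kappa^p=pB(p,p+1)$. Let $T$ have the density $t^{p-1}(1-t)^p/B(p,p+1)$, and let $U=\kappa/(1-T)$. The density of $T$ weighted by $U$ is proportional to $(t(1-t))^{p-1}$, so \eqref{sym} holds. Furthermore,
\[
\E Z_d^p=\frac{\kappa^p}{B(p,p+1)}\int_0^dt^{p-1}\dd t=d^p,\qquad
\E U=\kappa\frac{B(p,p)}{B(p,p+1)}=2\kappa .
\]
Lemma~\ref{lem:round} gives $C(\alpha)\le1/(2\kappa)$, which is the value in \eqref{main}.

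For $\alpha<1$ we use the following facts, proved in Appendix~\ref{app:Q}. The maximizer $u(x)$ in \eqref{Qdef}, extended by $u(1)=1$, is continuous and decreases strictly to $0$, and $u(x)\ge1/x$. The function $Q$ is continuously differentiable on $[1,\infty)$, and $Q'$ increases strictly from $Q'(1)=p_+$ to $1$. Wherever $Q'(x)>0$,
\begin{equation}\label{Qid}
Q'(x)=\frac{u(x)}{H(u(x))},\qquad x=\frac1{u(x)}+\frac{Q(x)}{Q'(x)}.
\end{equation}

Fix $L\ge2$. For $1<x<L-1$, the minimizer $d(x)\in(0,1)$ in \eqref{Jdef} is the unique solution of
\[
H'(d)Q'(x)=H'(1-d)Q'(L-x),
\]
and $d(L-x)=1-d(x)$. For $0<t<1$, let $x_t$ minimize the strictly convex function
\begin{equation}\label{xt}
x\mapsto H'(t)Q(x)+H'(1-t)Q(L-x),\qquad 1\le x\le L-1 .
\end{equation}
Then $x_{1-t}=L-x_t$, and $x_t\ge L/2$ for $t\le1/2$. For $1<x<L-1$, each of the inequalities $x<x_t$ and $t<d(x)$ says that \eqref{xt} has a negative derivative at $x$. Symmetry and Fubini's theorem therefore give
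\begin{equation}\label{Jalt}
\frac{J(L)}2=\int_1^{L-1}H(d(x))Q'(x)\dd x=\int_0^1H'(t)Q(x_t)\dd t .
\end{equation}
Define
\[
v(t)=\min\big\{H'(t)Q'(x_t),\ H'(1-t)Q'(L-x_t)\big\}.
\]
Then $v(t)=v(1-t)$. If $x_t>1$, the derivative of \eqref{xt} at $x_t$ is not positive. Thus
\begin{equation}\label{vineq}
v(t)\le H'(t)Q'(x_t),\quad\text{with equality if }x_t>1 .
\end{equation}
Considering $t\le1/2$, and using $H'\ge1$ and $Q'\le1$, we also obtain
\begin{equation}\label{vbounds}
Q'(L/2)\le v(t)\le H'(1/2).
\end{equation}

Let $\Lambda(L)=\int_0^1v(t)/u(x_t)\dd t$. The unique minimizer $x_t$ is continuous in $L$, and the integrand is at most $H'(1/2)/u(L-1)$. Hence $\Lambda$ is continuous on $[2,\infty)$. We have $\Lambda(2)=2(1-2^{-p})_+<1$, while
\[
\Lambda(L)\ge\frac{Q'(L/2)}{2u(L/2)}\to\infty\qquad\text{as }L\to\infty .
\]
So there is $L^*>2$ with $\Lambda(L^*)=1$. For $L=L^*$, let $T$ have the density $v(t)/u(x_t)$, and let $U=u(x_T)\le1$.

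Condition \eqref{sym} holds because $v$ is symmetric. By \eqref{vineq} and \eqref{vbounds}, $Q'(x_t)>0$ for all $t$. Hence \eqref{Qid} and \eqref{vineq} give
\[
\E H(Z_d)=\int_0^d\frac{v(t)}{Q'(x_t)}\dd t\le H(d),
\]
and the pair is admissible. To compute $\E U=\int_0^1v\dd t$, multiply the second identity in \eqref{Qid} at $x=x_t$ by $v(t)$ and integrate. Using symmetry, \eqref{vineq}, $Q(1)=0$ and \eqref{Jalt},
\[
\frac{L^*}2\,\E U=\int_0^1v(t)x_t\dd t=\Lambda(L^*)+\int_0^1H'(t)Q(x_t)\dd t=1+\frac{J(L^*)}2 .
\]
Lemma~\ref{lem:round} now gives
\begin{equation}\label{upper}
C(\alpha)\le\frac{L^*}{2+J(L^*)} .
\end{equation}

\subsubsection{Sharpness step}
In both examples below the priors and the radii are equal. The space $\Omega$ consists of an open interval and two further points $\omega_0,\omega_1$, and $\mu$ is Lebesgue measure plus a unit mass at each point. The distribution $F_i$ has mass of order $s$ on the interval, and its remaining mass is at $\omega_i$. The randomized rule has $\delta(\omega_0)=0$ and $\delta(\omega_1)=1$. We let $s\to0$.

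For $\alpha>1$, fix any radius $\epsilon$ and put $\gamma=(c^\alpha-1)^{1/\alpha}$. On the interval $(0,1)$ let
\[
f_0(y)=sp(1-y)^{p-1},\qquad f_1(y)=spy^{p-1},\qquad\delta(y)=y .
\]
For small $q>0$, the number $x=\gamma q^{1/p}$ lies in $[q,1]$, and
\[
x^\alpha q^{1-\alpha}+(1-x)^\alpha(1-q)^{1-\alpha}\le\gamma^\alpha+1=c^\alpha .
\]
Thus $\varphi(q)\ge\gamma q^{1/p}$. The nonconstant likelihood ratio tests decide for $\mathcal H_1$ on $(t,1)\cup\{\omega_1\}$, $0\le t\le1$, and have nominal errors $s(1-t)^p$ and $st^p$. By Lemma~\ref{lem:det}, $R_1\ge\gamma s^{1/p}/2$ for small $s$.

On the other hand, by H\"older's inequality every $g\in\mathcal G_0$ gives mass at most $cs^{1/p}$ to the interval, and it gives none to $\omega_1$. The point $\omega_0$ then contributes at least $(1-cs^{1/p})^\alpha$ to $\int g^\alpha f_0^{1-\alpha}\dd\mu$, which leaves at most $\gamma^\alpha+o(1)$ for the interval. H\"older's inequality on the interval yields
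\[
W_0(\delta)\le(\gamma+o(1))M_p(\delta;F_0)=(\gamma+o(1))\,\kappa s^{1/p}.
\]
By symmetry the same bound holds for $W_1(1-\delta)$, and hence for $R$. Therefore $\liminf R_1/R\ge1/(2\kappa)$.

For $\alpha<1$, fix any $L>2$. On the interval $(1,L-1)$ let
\[
f_0(y)=sQ'(y),\qquad f_1(y)=sQ'(L-y),\qquad\delta(y)=d(y).
\]
It is shown in Appendix~\ref{app:Q} that, for some constant $K>0$ and all small $s$,
\begin{equation}\label{bern}
(1-\alpha)\,D_\alpha\big(sx\,\|\,sQ(x)\big)\le s+Ks^2,\qquad1\le x\le L-1 .
\end{equation}
Choose $\epsilon=(s+Ks^2)/(1-\alpha)$. Then $\varphi(sQ(x))\ge sx$ and $c=1-s+O(s^2)$. The nonconstant likelihood ratio tests decide for $\mathcal H_1$ on $\{\omega_1\}\cup(1,x)$, $1\le x\le L-1$, and have nominal errors $sQ(x)$ and $sQ(L-x)$. By Lemma~\ref{lem:det}, $R_1\ge sL/2$ for small $s$.

By \eqref{Jalt}, $\int H(\delta)\dd F_0=sJ(L)/2$, and so $M_p(1-\delta;F_0)=1-sJ(L)/2+O(s^2)$. Letting $\eta\downarrow1$ in \eqref{dual2} gives
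\[
W_0(\delta)\le1-cM_p(1-\delta;F_0)=s\big(1+J(L)/2\big)+O(s^2).
\]
By symmetry the same bound holds for $R$. Thus $C(\alpha)\ge L/(2+J(L))$ for every $L>2$, and trivially for $L=2$. In view of \eqref{upper}, the maximum in \eqref{main} is attained at $L^*$ and equals $C(\alpha)$. This proves Theorem~\ref{thm:main} for $\alpha\ne1$.\hfill$\square$

\subsection{Dependence on the divergence}
The theorem singles out the KL-divergence as the model for which randomization can matter most.

\begin{cor}\label{cor}
The function $C$ is nondecreasing on $(-\infty,1]$ and strictly decreasing on $[1,\infty)$. For $\alpha\ne1$, $1<C(\alpha)<2$. Moreover, $C(\alpha)\to2$ as $\alpha\to1$, and $C(\alpha)\to1$ as $|\alpha|\to\infty$.
\end{cor}
\begin{proof}
For $\alpha>1$, Wallis' integral turns \eqref{main} into
\[
C(\alpha)=2\Big(\frac1\pi\int_0^\pi(\sin^2\theta)^p\dd\theta\Big)^{1/p}.
\]
This increases strictly from $1$ to $2$ as $p$ increases from $1$ to $\infty$, which proves the claims on this side.

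Let $\alpha<1$. We have shown that $C(\alpha)=1/\E U$ for the pair built in the optimization step. Lowering $\alpha$ raises $p$ and preserves \eqref{adm2}, so $C$ is nondecreasing. Since $U\le u(L^*/2)<1$ on $\{T\le1/2\}$, we have $C(\alpha)>1$. For $\alpha<0$, \eqref{vbounds} gives $\E U\ge p$, so $C(\alpha)\le1+1/|\alpha|$.

To see that $C(\alpha)<2$, choose $w\in(1/2,1)$ with $(2w-1)H'(w)\le H(w)$. Let $U=w$, and let $T$ be uniform on $(1-w,w)$. For $1-w\le d\le w$, convexity of $H$ gives
\[
\E H(Z_d)=H(w)-(w-d)\frac{H(w)}{2w-1}\le H(w)-(w-d)H'(w)\le H(d).
\]
For other $d$ the inequality is trivial. The pair is admissible, so $C(\alpha)\le1/w<2$.

Finally, fix $2<L<4$ and take $d=(L-x)/L\le L/(4x)$ in \eqref{Jdef}. Since $1/x\le u(x)\le1$, we have $Q'(x)\le1/H(1/x)$, and therefore
\[
J(L)\le2\int_1^{L-1}\frac{H(L/(4x))}{H(1/x)}\dd x .
\]
The integrand is at most $1$ and tends to $0$ as $p\to-\infty$. Hence $\liminf_{\alpha\uparrow1}C(\alpha)\ge L/2$ for every $L<4$.
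\end{proof}

\subsection{Limited randomization}
A detector may have access to only a few random bits. In the KL case their value can also be found exactly. Two facts about a KL ball are needed. The Gibbs variational inequality gives
\begin{equation}\label{kl1}
W(\xi)\le\frac1\lambda\Big(\epsilon+\log\int e^{\lambda\xi}\dd F\Big),\qquad\lambda>0 .
\end{equation}
Next, let $q=F(A)>0$ and $x=W(\ind_A)<1$. By Lemma~\ref{lem:det}, $x\ge q$ and $D_1(x\|q)=\epsilon$. Since $D_1(x\|q)\le x\log(1/q)$ for $x\ge q$,
\begin{equation}\label{kl2}
\frac{\epsilon}{W(\ind_A)}\le\log\frac1{F(A)} .
\end{equation}

\begin{thm}\label{thm:die}
For every $\alpha$ and every $k\ge1$, $R_k\le(1+1/k)R$. For $\alpha=1$, equal priors and any fixed $\epsilon_0=\epsilon_1=\epsilon>0$, the supremum of $R_k/R$ over the nominal distributions equals $1+1/k$.
\end{thm}
\begin{proof}
The rule $\delta_k=\min\{\lfloor(k+1)\delta\rfloor,k\}/k$ belongs to $\Delta_k$ and satisfies
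\[
\delta_k\le(1+1/k)\delta,\qquad1-\delta_k\le(1+1/k)(1-\delta).
\]
This proves the upper bound.

For sharpness, let $\Omega=[0,1]$, $f_0(y)=\beta e^{-\beta y}/(1-e^{-\beta})$ and $f_1(y)=f_0(1-y)$, and let $\beta\to\infty$. For $0<a<1/2$, the rule $\delta(y)=\clip\big((y-a)/(1-2a)\big)$ satisfies $\delta(1-y)=1-\delta(y)$ and $\delta(y)\le y\ind\{y>a\}/(1-a)$. With $\lambda=(1-a)^2\beta$,
\[
\int e^{\lambda\delta}\dd F_0\le1+\frac{e^{-a^2\beta}}{a(1-e^{-\beta})}\to1 .
\]
Using \eqref{kl1} and then letting $a\downarrow0$, we get $\limsup\beta R\le\epsilon$.

Now let $\beta\ge2$ and $\delta\in\Delta_k$, and put $w_0=W_0(\delta)$ and $w_1=W_1(1-\delta)$. If either exceeds $1/(4k)$, then $\PE(\delta)\ge1/(8k)$. Suppose that neither does. For $j\in\{1,\dots,k\}$ and $A=\{\delta\ge j/k\}$,
\begin{equation}\label{levels}
W_0(\ind_A)\le\frac{kw_0}{j}\le\frac14,\qquad W_1(\ind_{A^c})\le\frac{kw_1}{k+1-j}\le\frac14 .
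\end{equation}
In particular $q_0=F_0(A)$ and $q_1=F_1(A^c)$ are at most $1/4$. Choose $\tau$ with $F_0((\tau,1])=q_0$. The Neyman--Pearson lemma gives $q_1\ge F_1([0,\tau])$, and so
\[
(q_0+e^{-\beta})(q_1+e^{-\beta})\ge e^{-\beta\tau}e^{-\beta(1-\tau)}=e^{-\beta}.
\]
It follows that $q_0q_1\ge e^{-\beta}/4$. By \eqref{kl2} and \eqref{levels},
\[
\epsilon\Big(\frac{j}{kw_0}+\frac{k+1-j}{kw_1}\Big)\le\beta+\log4 .
\]
Averaging over $j$ and comparing the arithmetic and harmonic means, we obtain
\[
\PE(\delta)=\frac{w_0+w_1}2\ge\frac{2}{1/w_0+1/w_1}\ge\Big(1+\frac1k\Big)\frac{\epsilon}{\beta+\log4}.
\]
Hence $\liminf\beta R_k\ge(1+1/k)\epsilon$, which completes the proof.
\end{proof}

Thus, for KL balls, each additional random bit halves the largest possible relative excess error.

\section{Examples}\label{sec:ex}
Table~\ref{tab} lists some values of $C(\alpha)$. For the squared Hellinger distance, $\alpha=1/2$, we have $H(u)=u/(1-u)$ and $Q(x)=(\sqrt x-1)^2$, so that
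\begin{equation}
C(1/2)=\max_{L\ge2}\ \frac{L/2}{1+\int_1^{L-1}\sqrt{(1-x^{-1/2})(1-(L-x)^{-1/2})}\dd x}.
\end{equation}
For $\alpha=-1$ we have $H(u)=2(1-\sqrt{1-u})$ and $Q(x)=x-\sqrt x$. These two entries of the table come from a coarse quadrature and are only illustrative.

\begin{table}[h]
\centering
\caption{The price of determinism for some divergences}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccccc}
$\alpha$&$-1$&$1/2$&$1$&$3/2$&$2$&$4$\\\hline
$C(\alpha)$&$\approx1.16$&$\approx1.36$&$2$&$\sqrt[3]{5/2}\approx1.357$&$\sqrt{3/2}\approx1.225$&$\approx1.091$
\end{tabular}
\end{table}

The extremal problems of Section~\ref{sec:main} were built for the purpose. The largest gap of all, however, already appears in the most common detection model.

\begin{prop}
Let $F_0=\mathcal N(-m,1)$, $F_1=\mathcal N(m,1)$, $\alpha=1$ and $\pi_0=\pi_1$, and fix $\epsilon_0=\epsilon_1=\epsilon>0$. As $m\to\infty$,
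\[
R\sim\frac{\epsilon}{m^2},\qquad R_1\sim\frac{2\epsilon}{m^2}.
\]
\end{prop}
\begin{proof}
Let $\delta(y)=\clip(1/2+y/m)$. With $z=y+m$, which is standard normal under $F_0$,
\[
\delta\le\frac{z^2}{2m^2}\ind\{z>m/2\}.
\]
For $0<\theta<1$ it follows that $\int e^{\theta m^2\delta}\dd F_0\to1$. By \eqref{kl1} and symmetry, and letting $\theta\uparrow1$, we get $\limsup m^2R\le\epsilon$.

Now consider the test $\ind\{y>\tau\}$. If its worst case error is below $1/4$, then both of its worst case error probabilities are below $1/2$, and so $|\tau|<m$. The standard normal tail beyond $z\ge0$ is at least the density at $z+1$, and hence at least $e^{-(z+2)^2/2}$. By \eqref{kl2} and convexity, the worst case error of the test is at least
\[
\frac{\epsilon}{(m+2+\tau)^2}+\frac{\epsilon}{(m+2-\tau)^2}\ge\frac{2\epsilon}{(m+2)^2}.
\]
Lemma~\ref{lem:det} gives $\liminf m^2R_1\ge2\epsilon$. Both claims now follow from $R_1\le2R$.
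\end{proof}

At high signal to noise ratio, the randomized test of \cite{levy} therefore has asymptotically half the worst case error of the best deterministic detector.

\section{Conclusion}\label{sec:con}
The largest possible gain from randomization in single-observation robust testing between two $\alpha$-divergence balls has been determined for every real $\alpha$. The same constant measures how far the best nominal likelihood ratio test can be from minimax. Although the robust likelihood ratio has one form throughout the family, the constant varies with $\alpha$. It equals $2$ at the KL-divergence, is smaller everywhere else, and tends to $1$ at both ends. The sharp constant for a $k$-sided die was found for the KL-divergence. Its value for $k\ge2$ and $\alpha\ne1$ is left open, as is the price of determinism for more than two hypotheses.

\appendices
\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
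All power means here are taken with respect to $F$. Note that $(p-1)\alpha=p$.

Let $\alpha>1$. For $g\in\mathcal G$, H\"older's inequality gives $\int(\xi-\eta)g\dd\mu\le cM_p((\xi-\eta)_+)$, so $W(\xi)$ is at most the expression in \eqref{dual1} for every $\eta$. Let $b$ be the $F$-essential supremum of $\xi$. For $\eta<b$, let $g_\eta$ be the density proportional to $(\xi-\eta)_+^{p-1}f$, and put $c(\eta)=M_\alpha(g_\eta/f)$. Direct computation gives
\[
\int\xi g_\eta\dd\mu=\eta+c(\eta)M_p((\xi-\eta)_+).
\]
The function $c(\eta)$ is continuous and tends to $1$ as $\eta\to-\infty$. If it takes the value $c$, equality holds at that $\eta$. Otherwise every $g_\eta$ lies in $\mathcal G$. Then $W(\xi)\ge b$, and equality holds at $\eta=b$.

Let $\alpha<1$ and $\eta>\bar\xi$. For $g\in\mathcal G$, the reverse H\"older inequality, or Jensen's inequality if $\alpha=0$, gives
\[
\int(\eta-\xi)g\dd\mu\ge M_\alpha(g/f)M_p(\eta-\xi)\ge cM_p(\eta-\xi).
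\]
So $W(\xi)$ is at most the infimum in \eqref{dual2}. Let $g_\eta$ be the density proportional to $(\eta-\xi)^{p-1}f$, and put $c(\eta)=M_\alpha(g_\eta/f)$. Then
\[
\int(\eta-\xi)g_\eta\dd\mu=c(\eta)M_p(\eta-\xi).
\]
The function $c(\eta)$ is continuous and tends to $1$ as $\eta\to\infty$. If it takes the value $c$, we are done. Otherwise $\theta=c/c(\eta)<1$ for every $\eta>\bar\xi$. Let $h$ be a density supported on $\{\xi>2\bar\xi-\eta\}$, and let $g=\theta g_\eta+(1-\theta)h$. Then $M_\alpha(g/f)\ge\theta c(\eta)=c$, so $g\in\mathcal G$, and
\[
\int\xi g\dd\mu\ge\eta-cM_p(\eta-\xi)-2(\eta-\bar\xi).
\]
Letting $\eta\downarrow\bar\xi$ completes the proof.

\section{Properties of $Q$}\label{app:Q}
The derivative $H'(u)=(1-u)^{p-1}$ increases strictly from $1$ to $\infty$. Let $N(u)=u-H(u)/H'(u)$. Then $N(0)=0$, $N'=HH''/(H')^2>0$ on $(0,1)$, and $N(u)\to1$ as $u\to1$. The derivative of $(ux-1)/H(u)$ in $u$ has the sign of $1-xN(u)$. Hence the maximizer in \eqref{Qdef} is $u(x)=N^{-1}(1/x)$. It is smooth on $(1,\infty)$ and decreases strictly from $1$ to $0$, and $u(x)\ge N(u(x))=1/x$.

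Substituting $xN(u)=1$ into \eqref{Qdef} gives $Q(x)=x/H'(u(x))$, which tends to $0$ as $x\downarrow1$. Differentiating \eqref{Qdef} at the maximizer gives $Q'=u/H(u)$. Since $H(u)/u$ increases strictly from $1$ to $H(1)$, the function $Q'$ increases strictly from $p_+$ to $1$. The second identity in \eqref{Qid} is $ux-1=QH(u)$ divided by $u$. Both identities also hold at $x=1$ when $p>0$.

To prove \eqref{bern}, let $\psi(r)=r-1-(r^\alpha-1)/\alpha$, with $\psi(r)=r-1-\log r$ for $\alpha=0$. Writing $Q=Q(x)$, the definition of $D_\alpha$ gives
\[
(1-\alpha)D_\alpha(sx\|sQ)=sQ\,\psi\Big(\frac xQ\Big)+(1-sQ)\,\psi\Big(\frac{1-sx}{1-sQ}\Big).
\]
For $r=x/Q=H'(u)$ we have $u=1-r^{\alpha-1}$, and substitution shows that $\psi(r)=uH'(u)-H(u)=rN(u)=1/Q$. The first term therefore equals $s$. This remains true at $x=1$, where $Q=0$, because $\psi(r)/r\to1$ as $r\to\infty$. The second term is $O(s^2)$ uniformly in $1\le x\le L-1$, because $\psi(1)=\psi'(1)=0$.

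\end{document}
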